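# Optimal Sampling Methods for Radius-Constrained Sinkhorn Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn distributionally robust optimization (DRO) minimizes the worst-case risk over a ball in an entropy-regularized Wasserstein discrepancy. Its known polynomial complexity bounds require a Lagrange multiplier that is fixed or bounded away from zero. We determine the oracle complexity of the problem with its radius constraint, up to polynomial factors, for losses with any concave modulus of continuity and any upper curvature bound $L$. For $M$-Lipschitz, $L$-smooth losses, regularization $\epsilon$ and effective radius $\bar\rho$, reaching accuracy $\varrho\le M\sqrt{\bar\rho}/2$ costs

$$\exp\Big(\frac{M^2}{8\epsilon}\Big(\frac{\bar\rho}{\varrho}-\frac1L\Big)_+^2\Big)$$

queries. Hence no algorithm is polynomial in $1/\varrho$, even when $M,L,\epsilon,\bar\rho$ are fixed and the loss is affine in the decision. A single sampling algorithm attains the optimal exponent in every class, and it returns both a decision and samples from a nearly worst-case distribution. Its analysis uses Borell's noise stability theorem to show that the hardest losses are one-dimensional.

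## 1 Introduction

DRO chooses a decision that performs well under every distribution near the data. Wasserstein balls are a standard way to express nearness [10, 14]. For a general smooth loss, however, the worst case is known to be computable only when the transport penalty exceeds the curvature of the loss [16].

Sinkhorn DRO [20] adds an entropy term to the transport cost, and is regarded as tractable for general losses. Dual methods estimate a log-partition function by Monte Carlo [20]. The primal methods of Wang [19] and of Xu and Zhu [21] sample the worst-case distribution by Langevin dynamics. They find a $\varrho$-stationary point with $\widetilde{\mathcal O}(\varrho^{-6})$ queries.

These bounds concern a penalized problem with a given multiplier $\lambda$, and their constants can grow exponentially as $\lambda$ decreases. The original problem, in which the radius is given, is referred to a bisection over $\lambda$ [19, Remark 2.3]. But the multiplier is then determined by the loss, and it can be arbitrarily small. This leads to the following question:

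> *How many queries does Sinkhorn DRO with a given radius require, and which sampling method is optimal?*

We answer both parts. Our contributions are as follows.

**Reduction to One Dimension.** To each class of losses we attach a scalar function $\phi$. Let $\mathcal R(b)$ be the worst-case risk of $\phi(\cdot-b)$ over a one-dimensional Sinkhorn ball. Up to polynomial factors, $e^{b^2/(2\epsilon)}$ queries buy accuracy $\mathcal R(b)$ and no better (Theorems 3.3 and 4.1). Theorem 4.2 turns this into an explicit exponent. Two cases are:

| Loss with $\nabla_z^2f\preceq LI$ | Logarithm of the complexity, up to logarithmic terms |
|---|---|
| $M$-Lipschitz, $\varrho\le M\sqrt{\bar\rho}/2$ | $\dfrac{M^2}{8\epsilon}\Big(\dfrac{\bar\rho}{\varrho}-\dfrac1L\Big)_+^2$ |
| Range at most $B$, $\varrho\le B/2$ | $\dfrac{B}{\epsilon}\Big(\sqrt{\dfrac{\bar\rho}{\varrho}}-\dfrac1{\sqrt L}\Big)_+^2$ |

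Lipschitz continuity and boundedness are the two conditions under which [19] verifies its log-Sobolev assumption.

**Anchored Sampling Algorithm.** We split the Gaussian kernel into two parts. The first is explored by independent random anchors. The second is small enough that its tilt is log-concave, so it can be sampled efficiently. The algorithm also certifies how much of the radius it uses. Its cost is independent of the sample size, and it allows losses that are nonconvex in the decision.

**Matching Lower Bound.** The lower bound holds for all randomized adaptive algorithms, with derivatives of every order, in polynomial dimension.

**Separation from the Penalized Problem.** Solving the penalized problem at the smallest relevant multiplier, $\lambda=\varrho/\bar\rho$, does not give our upper bound. There are parameters for which our algorithm is polynomial while evaluating that penalized objective is superpolynomially hard (Proposition 5.2).

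### 1.1 Related Literature

The closest work is that of Vence-Nogueira [18]. It shows that sampling from a standard Gaussian tilted by an $a$-Lipschitz function takes $\Theta(ae^{a^2/8})$ value queries. At $\lambda=\varrho/\bar\rho$, this exponent equals the $L=\infty$ limit of the first row above. Our lower bound hides a spherical cap, as does the one in [18]. That result does not cover the dependence on curvature or other moduli of continuity, and our algorithm and its analysis are different.

We next review other related topics.

**Algorithms for Sinkhorn DRO.** Wang, Gao and Xie [20] derived the dual problem and combined multilevel Monte Carlo with bisection. Their constants grow exponentially in $B/(\lambda\epsilon)$. The analyses in [19, 21] assume a log-Sobolev inequality at a fixed $\lambda$. Cheng and Xie [5] learn a diffusion that generates the worst-case distribution. For divergence balls, Duchi and Namkoong [8] showed that sample complexity deteriorates as the divergence approaches KL. Their bounds concern passive samples, whereas here the algorithm may query any point.

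**Sampling.** Our local sampling step is a restricted Gaussian oracle in the sense of Lee, Shen and Tian [13]. Our radius certificate is the variational interpretation of importance weighting [4, 7]. Proposition 5.2 places a bump on a plateau, following He and Zhang [12].

**Other Tools.** The reduction to one dimension rests on two theorems of Borell [2, 3]. The outer loop is analyzed by the method of Davis and Drusvyatskiy [6].

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, and $C$ denotes universal constants.

The symbol $\mathrm{poly}$ denotes a quantity bounded by a universal polynomial in $d,d_\theta,H,\kappa,\omega(1),b$ and in $L,\epsilon,\bar\rho,\varrho,\xi$ and their reciprocals. Only the parameters that a statement takes as given are involved. It never depends on the sample size $n$.

### 1.3 Organizations

Section 2 sets up the problem. Section 3 presents the algorithm and its guarantees. Section 4 gives the lower bound and the exact complexity. Section 5 treats specific classes and compares with bisection. Section 6 concludes. All proofs are in the appendices.

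## 2 Setup of Radius-Constrained Sinkhorn DRO

Let $\widehat\mu=\frac1n\sum_i\delta_{x^{(i)}}$ be an empirical distribution on $\mathbb R^d$, and let $\Theta\subset\mathbb R^{d_\theta}$. We study

$$\min_{\theta\in\Theta}V(\theta),\qquad V(\theta)=\sup\big\{\mathbb E_\mu[f_\theta]:\ \mathcal S_\epsilon(\widehat\mu,\mu)\le\rho\big\}.\tag{1}$$

**Definition 2.1 (Sinkhorn Discrepancy [19, 20]).** For $\epsilon>0$, with the infimum taken over couplings $\pi$ of $\widehat\mu$ and $\mu$,

$$\mathcal S_\epsilon(\widehat\mu,\mu)=\inf_\pi\ \mathbb E_{\pi}\Big[\tfrac12\|x-z\|^2+\epsilon\log\frac{\mathrm d\pi(x,z)}{\mathrm d\widehat\mu(x)\,\mathrm dz}\Big].$$

Let $\gamma_i=\mathcal N(x^{(i)},\epsilon I)$. The *effective radius* is $\bar\rho=\rho+\frac{\epsilon d}{2}\log(2\pi\epsilon)$, and we assume $\bar\rho>0$. Conditioning the coupling on $x$ gives

$$V(\theta)=\sup\Big\{\frac1n\sum_i\mathbb E_{\mu_i}[f_\theta]:\ \frac\epsilon n\sum_i\mathcal D_{\rm KL}(\mu_i\|\gamma_i)\le\bar\rho\Big\}.\tag{2}$$

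A family $(\mu_i)$ that satisfies this constraint is *feasible*.

A *modulus* is a nonzero, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It may jump at zero. Lipschitz losses have $\omega(t)=Mt$, and losses with range at most $B$ have $\omega(t)=B\mathbf 1_{t>0}$.

**Assumption 2.2.**

- (I) $|f_\theta(z)-f_\theta(z')|\le\omega(\|z-z'\|)$ for all $\theta,z,z'$.
- (II) $z\mapsto f_\theta(z)-\frac L2\|z\|^2$ is concave for every $\theta$, where $L>0$.
- (III) $\theta\mapsto f_\theta(z)+\frac\kappa2\|\theta\|^2$ is convex for every $z$, where $\kappa\ge0$.
- (IV) $\Theta$ is compact and convex with diameter at most $H$. The loss is continuously differentiable, $\|\nabla_\theta f\|\le H$, $\|\nabla_zf\|\le H$, and $\nabla_zf$ is $H$-Lipschitz in $z$.

Of these parameters, only $\omega$ and $L$ enter the exponent. A *query* returns the value and gradient of the loss at one point $(\theta,z)$. We measure the error of a decision by

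$$\mathrm{Gap}(\theta)=\max_{\theta'\in\Theta}\big\{V(\theta)-V(\theta')-\kappa\|\theta-\theta'\|^2\big\}.$$

For losses convex in $\theta$, take $\kappa=0$. Then this is the optimality gap. For $\kappa>0$ it is a stationarity measure: the Moreau envelope $\min_{\theta'\in\Theta}\{V(\theta')+\kappa\|\theta'-\theta\|^2\}$ has squared gradient norm at most $8\kappa\,\mathrm{Gap}(\theta)$.

**Definition 2.3 (Profile and Residual Risk).** Set $\phi(t)=0$ for $t\le0$, and

$$\phi(t)=\min_{0\le s\le t}\Big\{\omega(t-s)+\frac L2s^2\Big\}\qquad(t\ge0).$$

For $b\ge0$, with the supremum taken over distributions $\nu$ on $\mathbb R$, set

$$\mathcal R(b)=\sup\big\{\mathbb E_{S\sim\nu}[\phi(S-b)]:\ \epsilon\,\mathcal D_{\rm KL}(\nu\|\mathcal N(0,\epsilon))\le\bar\rho\big\}.$$

The profile $\phi$ describes the fastest rise out of a flat region that Assumption 2.2 permits. The residual risk $\mathcal R(b)$ is the worst-case risk of such a rise starting at distance $b$.

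## 3 Anchored Sampling Algorithm

For a multiplier $\lambda$, the penalized worst-case distribution at $x^{(i)}$ is proportional to $e^{f_\theta/(\lambda\epsilon)}\gamma_i$. It need not be log-concave when $\lambda<L$. Algorithm 1 writes $\gamma_i$ as a mixture of narrower Gaussians whose tilts are strongly log-concave. It then replaces the mixing distribution by $m$ samples.

---
**Algorithm 1** Anchored Sampler

**Require:** Decision $\theta$, multiplier $\lambda$, number of anchors $m$, and $L_+>L$.

1. Set $\sigma^2=\min\{1,\lambda/L_+\}$ and draw $i$ uniformly from $[n]$.
2. Draw independent anchors $y_1,\dots,y_m\sim\mathcal N(x^{(i)},(1-\sigma^2)\epsilon I)$.
3. Compute $w_j=\mathbb E_{z\sim\mathcal N(y_j,\sigma^2\epsilon I)}[e^{f_\theta(z)/(\lambda\epsilon)}]$ and $\bar w=\frac1m\sum_jw_j$.
4. Draw $J\in[m]$ with probabilities proportional to $w_j$.
5. Draw $z$ with density proportional to $\exp\big(\frac{f_\theta(z)}{\lambda\epsilon}-\frac{\|z-y_J\|^2}{2\sigma^2\epsilon}\big)$.

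**Output** $z$, the gain $f_\theta(z)-f_\theta(x^{(i)})$, and the cost $f_\theta(z)/\lambda-\epsilon\log\bar w$.

---

For $\lambda=\infty$, the algorithm draws $z\sim\gamma_i$ and reports cost zero. Section 3.1 treats Steps 3 and 5 as exact. Section 3.2 accounts for their implementation by log-concave methods.

### 3.1 Analysis of Algorithm 1

Fix $\theta$ and put $\bar f=\frac1n\sum_if_\theta(x^{(i)})$. Let $A_\lambda$ and $D_\lambda$ be the expected gain and expected cost. Let $\mu_i^\lambda$ be the law of $z$ given $i$. The expected cost bounds the radius that the sampler uses.

**Lemma 3.1 (Radius Certificate).** $\frac\epsilon n\sum_i\mathcal D_{\rm KL}(\mu_i^\lambda\|\gamma_i)\le D_\lambda$.

The next theorem is the main step. It holds at every multiplier with the same number of anchors.

**Theorem 3.2 (Accuracy of Algorithm 1).** Suppose Assumption 2.2 holds, and let $b\ge0$ and $\xi\in(0,1)$. One can choose $L_+=(1+1/\mathrm{poly})L$ and $m\le e^{b^2/(2\epsilon)}\,\mathrm{poly}$ so that, for every $\theta$ and every $\lambda\in(0,\infty)$,

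$$\bar f+A_\lambda-\lambda(D_\lambda-\bar\rho)\ \ge\ V(\theta)-\mathcal R(b)-\xi.$$

The proof has three parts.

1. The anchors capture the partition function outside a set of anchor positions of probability about $1/m$.
2. Among all losses with a given distribution under $\gamma_i$, a monotone function of one coordinate loses the most on such a set. This follows from noise stability.
3. In one dimension, what is lost amounts to subtracting $\phi(\cdot-b)$ from the loss.

### 3.2 Convergence Analysis of Algorithm 2

Algorithm 2 meets the radius constraint by mixing samplers at different multipliers. It uses the grid $\Lambda=\{h,2h,\dots,\bar\lambda\}\cup\{\infty\}$. Here $h$ is of order $\xi/\bar\rho$, and $\bar\lambda$ is the first multiple of $h$ above $H\sqrt{2/\bar\rho}$.

---
**Algorithm 2** Radius-Constrained Iterative Sampling

**Require:** $\theta_0\in\Theta$, stepsize $\eta$, number of iterations $T$, and grid $\Lambda$.

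For $k=0,\dots,T-1$:

1. For each $\lambda\in\Lambda$, repeat Algorithm 1 at $\theta_k$ to obtain an estimate $\widehat A_\lambda$ of $A_\lambda$ and an upper estimate $\widehat D_\lambda$ of $D_\lambda$. Set $\widehat D_\infty=0$.
2. Find a probability vector $p^k$ that maximizes $\sum_\lambda p_\lambda\widehat A_\lambda$ subject to $\sum_\lambda p_\lambda\widehat D_\lambda\le\bar\rho$.
3. Draw $\lambda\sim p^k$, and draw $z_k$ from Algorithm 1 at $(\theta_k,\lambda)$.
4. Set $\theta_{k+1}=\mathrm{Proj}_\Theta(\theta_k-\eta\nabla_\theta f_{\theta_k}(z_k))$.

**Output** $\widehat\theta=\theta_k$ and the sampler in Step 3, for a uniformly random $k$.

---

**Theorem 3.3 (Complexity of Algorithm 2).** Suppose Assumption 2.2 holds, and let $b\ge0$ and $\xi\in(0,1)$. Algorithm 2 can be implemented with $e^{b^2/(2\epsilon)}\,\mathrm{poly}$ queries so that

$$\mathbb E[\mathrm{Gap}(\widehat\theta)]\le\mathcal R(b)+\xi.$$

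With probability at least $1-\xi$, the law of the returned sampler is within total variation distance $\xi$ of a distribution $\mu$ satisfying

$$\mathcal S_\epsilon(\widehat\mu,\mu)\le\rho,\qquad\mathbb E_\mu[f_{\widehat\theta}]\ge V(\widehat\theta)-\mathcal R(b)-\xi.$$

**Remark 3.4 (Comparison with Primal and Dual Methods).** If $\lambda\ge L_+$, Algorithm 1 samples the lower-level distribution of [19]. If $L_+\to\infty$, then $\bar w$ becomes the plain Monte Carlo estimator underlying the dual approach [20]. The optimal exponent is attained by using the two mechanisms together.

## 4 Lower Bound and Exact Complexity

**Theorem 4.1 (Lower Bound).** Fix $\omega,L,\kappa,\epsilon,\bar\rho$, together with $b\ge0$ and $\xi\in(0,1)$. There are $d,d_\theta,H\le\mathrm{poly}$, a set $\Theta$, and a family of smooth losses with $n=1$ that satisfy Assumption 2.2 and are affine in $\theta$, such that the following holds. Every randomized algorithm making at most $N$ queries has, on some loss in the family,

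$$\mathbb E[\mathrm{Gap}(\widehat\theta)]\ge\big(1-Ne^{-b^2/(2\epsilon)}\big)\mathcal R(b)-\xi.$$

This remains true if each query returns all derivatives. If $\omega$ is linear, then $\nabla_zf$ can be taken $L$-Lipschitz in $z$.

Theorems 3.3 and 4.1 match for all parameter values. To express the result in terms of a target accuracy $\varrho$, define

$$b_\varrho=\max_{t\ge0}\Big\{\sqrt{2\bar\rho\,\phi(t)/\varrho}-t\Big\},\tag{3}$$

and let $t_\varrho$ be a maximizer.

**Theorem 4.2 (Exact Complexity).** Under Assumption 2.2:

- (I) Algorithm 2 achieves $\mathbb E[\mathrm{Gap}(\widehat\theta)]\le\varrho$ with $e^{b_\varrho^2/(2\epsilon)}\,\mathrm{poly}$ queries.
- (II) If $\phi(t_\varrho)\ge2\varrho$, every algorithm with this guarantee needs at least $\lfloor e^{b_\varrho^2/(2\epsilon)}/\mathrm{poly}\rfloor$ queries, already when $d,d_\theta,H\le\mathrm{poly}$.

Since $\phi(t_\varrho)=\varrho(t_\varrho+b_\varrho)^2/(2\bar\rho)$, the condition in (II) holds whenever $b_\varrho\ge2\sqrt{\bar\rho}$. It therefore holds for every modulus once $\varrho$ is small enough.

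## 5 Applications

### 5.1 Lipschitz Losses and Bounded Losses

**Corollary 5.1.** Up to the polynomial factors in Theorem 4.2, the complexity of Problem (1) is

$$\exp\Big(\frac{M^2}{8\epsilon}\Big(\frac{\bar\rho}{\varrho}-\frac1L\Big)_+^2\Big)\qquad\text{if }\omega(t)=Mt\text{ and }\varrho\le M\sqrt{\bar\rho}/2,$$

$$\exp\Big(\frac B\epsilon\Big(\sqrt{\frac{\bar\rho}{\varrho}}-\frac1{\sqrt L}\Big)_+^2\Big)\qquad\text{if }\omega(t)=B\mathbf 1_{t>0}\text{ and }\varrho\le B/2.$$

The first formula also holds for the smaller class in which $\nabla_zf$ is $L$-Lipschitz in $z$.

In these ranges, the complexity is polynomial in all parameters, including $1/\epsilon$, when $\varrho\ge L\bar\rho$. For any fixed smaller $\varrho$ it is exponential in $1/\epsilon$. The accuracy $L\bar\rho$ is also what the Lagrangian relaxation at $\lambda=L$ gives for unregularized Wasserstein DRO, where it makes the inner problem concave [16]. Thus entropy does not improve on this polynomial-time guarantee. Below the threshold, it provides an exponent that is independent of the dimension.

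### 5.2 Comparison with Bisection

Restricting the dual problem to $\lambda\ge\lambda_0$ changes its value by at most $\lambda_0\bar\rho$. A bisection for accuracy $\varrho$ therefore searches down to $\lambda=\varrho/\bar\rho$. The penalized problem at that multiplier can be much harder than Problem (1).

**Proposition 5.2.** Let $0<\lambda<L$, and suppose

$$d=\Big\lfloor\frac{M^2}{5000\,\lambda\epsilon}\Big(\frac1\lambda-\frac1L\Big)\Big\rfloor\ge1.$$

Consider $M$-Lipschitz functions $f$ on $\mathbb R^d$ with $L$-Lipschitz gradient. Estimating $\lambda\epsilon\log\mathbb E_{\mathcal N(0,\epsilon I)}[e^{f/(\lambda\epsilon)}]$ within $\lambda\epsilon/2$, with probability $2/3$ for every such $f$, requires at least $2^d/3$ queries.

This exponent is linear in $1/\lambda-1/L$ near the threshold, while that of Corollary 5.1 is quadratic. For example, fix $M,L$ and $\bar\rho$, take $\varrho=(1-\sqrt\epsilon)L\bar\rho$, and let $\epsilon\to0$. Algorithm 2 is then polynomial, but evaluating the penalized objective at $\lambda=\varrho/\bar\rho$ needs $\exp(\Omega(\epsilon^{-1/2}))$ queries.

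## 6 Conclusion

We determined the oracle complexity of radius-constrained Sinkhorn DRO up to polynomial factors. It is governed by a one-dimensional Sinkhorn DRO problem. It is attained by combining random anchors with log-concave sampling.

The bounds are minimax statements in polynomially large dimension, and we have not optimized the polynomial factors. Three questions remain. The first is the exact exponent of the penalized problem for smooth losses. The second is the effect of a two-sided curvature bound when $\omega$ is not linear. The third is the case of nonquadratic transport costs, where Gaussian noise stability is unavailable.

## Appendix A. Notations and Standard Facts

**Normalization.** All proofs take $\epsilon=1$. Dividing $z$ by $\sqrt\epsilon$ replaces $(\omega(t),L,\lambda,b,\bar\rho)$ by $(\omega(\sqrt\epsilon t),\epsilon L,\epsilon\lambda,b/\sqrt\epsilon,\bar\rho/\epsilon)$. It leaves risks unchanged and changes $H$ polynomially.

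We put $r=\sqrt{2\bar\rho}$. The standard Gaussian measure in any dimension is $\gamma$. Its one-dimensional distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We use the following known facts.

**(F1) Gibbs inequality.** $\mathbb E_\nu[g]-\lambda\mathcal D_{\rm KL}(\nu\|\gamma)\le\lambda\log\mathbb E_\gamma[e^{g/\lambda}]$ for $\lambda>0$.

**(F2) Talagrand's inequality [17].** $\mathcal W_2(\nu,\gamma)^2\le2\mathcal D_{\rm KL}(\nu\|\gamma)$. In particular, every $\nu$ admitted in Definition 2.3 has $(\mathbb E_\nu S^2)^{1/2}\le1+r$.

**(F3) Gaussian isoperimetry [2].** If $\gamma(E)\ge\Phi(s)$, the closed $t$-neighborhood of $E$ has measure at least $\Phi(s+t)$.

**(F4) Noise stability [3, 15].** Let $X,Y$ be jointly Gaussian standard vectors with $\mathbb E[XY^\top]=\tau I$, where $\tau\in[0,1]$. If $\gamma(E)=\bar\Phi(s)$ and $\gamma(E')=\bar\Phi(t)$, then

$$\mathbb P(X\in E,\ Y\in E')\le\mathbb P(X_1>s,\ Y_1>t).$$

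**(F5) Tails.** On $[0,\infty)$, the function $e^{s^2/2}\bar\Phi(s)$ decreases and lies between $1/(3+3s)$ and $1/2$. If $u$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(u_1\ge\beta)\le e^{-d\beta^2/2}$ for $\beta\ge0$ [1].

**(F6) Log-concave computation [9, 11].** Let $U$ be $\ell$-strongly convex with $\ell'$-Lipschitz gradient, and let $z_0$ be given. After locating the minimizer by gradient descent, one can sample from the density proportional to $e^{-U}$ within total variation $\delta$. One can also estimate $\log\int e^{-U}$ within $\delta$ with probability $1-p$, using a median of repetitions. The number of queries is polynomial in $d$, $\ell'/\ell$, $1/\delta$, $\log(1/p)$ and $\log(2+\|\nabla U(z_0)\|/\sqrt\ell)$.

**Lemma A.1.** The profile $\phi$ is nondecreasing and has modulus $\omega$. The function $\phi(t)-Lt^2/2$ is concave, and $\phi$ is $M_0$-Lipschitz with $M_0=\omega(1)+L/2$. Consequently $\mathcal R(b)\le M_0(1+r)$.

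*Proof.* The minimum in Definition 2.3 is attained because $\omega$ is lower semicontinuous. For all real $t$,

$$\phi(t)=\inf_{s\in\mathbb R}\Big\{\omega((t-s)_+)+\frac L2s^2\Big\}=\inf_{y\in\mathbb R}\Big\{\omega(y_+)+\frac L2(t-y)^2\Big\}.$$

The first expression gives monotonicity and the modulus, since $\omega$ is subadditive. The second gives the concavity statement. At a point of differentiability, $\phi(t-1)\le\phi(t)-\phi'(t)+L/2$, so $\phi'(t)\le M_0$. Finally, $\phi(S-b)\le M_0|S|$, and (F2) applies. ∎

For continuous $g:\mathbb R^d\to\mathbb R$, define its *Gaussian quantile function* by

$$q(s)=\inf\{t:\gamma(g\le t)\ge\Phi(s)\}.$$

It is nondecreasing. If $S$ is standard normal, then $q(S)$ has the law of $g$ under $\gamma$.

**Lemma A.2.** If $g$ has modulus $\omega$, so does $q$.

*Proof.* Let $s'<s$. The closed set $\{g\le q(s')\}$ has measure at least $\Phi(s')$. By (F3), its $(s-s')$-neighborhood has measure at least $\Phi(s)$. On that neighborhood, $g\le q(s')+\omega(s-s')$. ∎

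## Appendix B. Proofs of Technical Results in Section 3

**Proof of Lemma 3.1.** Fix $i$. Define a reference law for $(y_1,\dots,y_m,J,z)$ by drawing the anchors as in Algorithm 1, drawing $J$ uniformly, and drawing $z\sim\mathcal N(y_J,\sigma^2I)$. Under this law, $z\sim\gamma_i$. The algorithm's law has relative density

$$\frac{w_J}{\bar w}\cdot\frac{e^{f_\theta(z)/\lambda}}{w_J}=\frac{e^{f_\theta(z)/\lambda}}{\bar w}.$$

Its KL-divergence from the reference law is therefore the expected cost given $i$. Apply the data-processing inequality and average over $i$. ∎

The next lemma is the one-dimensional part of Theorem 3.2.

**Lemma B.1.** Let $\sigma\in(0,1)$, $\tau=\sqrt{1-\sigma^2}$ and $\lambda=L\sigma^2$. Let $S,S'$ be jointly Gaussian standard variables with correlation $\tau$. Let $q$ be nondecreasing with modulus $\omega$. For $b\ge0$ and $\alpha\ge1$, put $\bar b=\sqrt{b^2+7\alpha^2}$. Then

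$$\mathbb E\big[e^{(q(S)-\phi(S-b))/\lambda}\big]\le\big(1+C(1+b)e^{-\alpha^2/8}\big)Z,\qquad Z:=\mathbb E\big[e^{q(S)/\lambda}\mathbf 1_{S'\le\bar b}\big].$$

*Proof.* Put $b_1=\sqrt{b^2+\alpha^2}+\sigma\alpha$ and $b_2=\sqrt{b_1^2+2}$. The map $s\mapsto\sqrt{s^2+2}$ is 1-Lipschitz. Together with the Cauchy–Schwarz inequality, this gives

$$\tau b_2+\sigma\alpha\le\tau\sqrt{b^2+\alpha^2+2}+2\sigma\alpha\le\sqrt{b^2+5\alpha^2+2}\le\bar b.$$

Hence

$$\mathbb P(S'\le\bar b\mid S=s)=\Phi\Big(\frac{\bar b-\tau s}{\sigma}\Big)\ge\Phi\Big(\alpha-\frac{(s-b_2)_+}{\sigma}\Big).\tag{4}$$

*The region $S\le b_1$.* By (4) and $\phi\ge0$, this region contributes at most $Z/\Phi(\alpha)\le(1+e^{-\alpha^2/2})Z$.

*The region $S>b_1$.* Fix $t\ge0$. By (F5), the event $\{t\le S\le\sqrt{t^2+2}\}$ has probability at least $(1-e^{-1})\bar\Phi(t)$. On it, $q(S)\ge q(t)$ and $(S-b_2)_+\le(t-b_1)_+$.

Integrating the Gaussian density over $[-y,1-y]$ shows that $\Phi(1-y)\ge(2\pi e)^{-1/2}e^{-y^2/2}$ for $y\ge0$. Thus (4) and (F5) give

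$$e^{q(t)/\lambda}\le CZ(1+t)\exp\Big(\frac{t^2}{2}+\frac{(t-b_1)_+^2}{2\sigma^2}\Big).\tag{5}$$

For $s>b_1$, choose $t\in[b,s]$ with $\phi(s-b)=\omega(s-t)+\frac L2(t-b)^2$. The modulus of $q$ gives

$$q(s)-\phi(s-b)\le q(t)-\frac L2(t-b)^2.$$

Using (5) and $L/\lambda=\sigma^{-2}$, we obtain

$$e^{(q(s)-\phi(s-b))/\lambda}e^{-s^2/2}\le CZ(1+s)e^{-E_1-E_2},$$

where

$$E_1=\frac{s^2-t^2}{2}\ge0,\qquad E_2=\frac{(t-b)^2-(t-b_1)_+^2}{2\sigma^2}\ge0.$$

Let $\Delta=b_1-b\in[\sigma\alpha,2\alpha]$, and write $s=b+u\Delta$ with $u>1$. There are two cases.

- If $t\le(s+b)/2$, then $E_1\ge(s^2-b^2)/4\ge u(b_1^2-b^2)/4\ge u\alpha^2/4$.
- Otherwise, $2\sigma^2E_2\ge(t-b)\min\{t-b,\Delta\}\ge u\Delta^2/4$, so $E_2\ge u\alpha^2/8$.

The region therefore contributes at most

$$CZ\Delta\int_1^\infty(1+b+u\Delta)e^{-u\alpha^2/8}\,\mathrm du\le CZ(1+b)e^{-\alpha^2/8}.$$

Adding the two regions proves the lemma. ∎

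**Proof of Theorem 3.2.** Let $\alpha\ge1$ and $\zeta\in(0,1)$ be chosen below. Set

$$L_+=(1+\zeta)L,\qquad\bar b=\sqrt{b^2+7\alpha^2},\qquad m=\lceil\zeta^{-2}/\bar\Phi(\bar b)\rceil.$$

Let $\phi_+$ be the profile with $L_+$ in place of $L$. Then $\phi_+\le(1+\zeta)\phi$. Let $q_i$ be the Gaussian quantile function of $f_\theta(x^{(i)}+\cdot)$. We first prove that, for each $i$,

$$\mathbb E[\lambda\log\bar w\mid i]\ge\lambda\log\mathbb E\big[e^{(q_i(S)-\phi_+(S-b))/\lambda}\big]-e_0,\tag{6}$$

where

$$e_0=2\zeta\big(L_++H(\bar b+1)\big)+CL_+(1+b)e^{-\alpha^2/8}.$$

If $\lambda\ge L_+$, then $\bar w=\mathbb E[e^{q_i(S)/\lambda}]$, and (6) is immediate.

Suppose $\lambda<L_+$, so that $\lambda=L_+\sigma^2$. Translate so that $x^{(i)}=0$, and put $\tau=\sqrt{1-\sigma^2}$. Let $Y,G$ be independent standard Gaussian vectors, and let $X=\tau Y+\sigma G$. The weights are independent copies of

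$$w(Y)=\mathbb E[e^{f_\theta(X)/\lambda}\mid Y].$$

*Step 1: Truncating the weights.* The function $g=\lambda\log w$ is $H$-Lipschitz. Let $t$ be the value of its Gaussian quantile function at $\bar b$. Then

$$\gamma(g>t)\le\bar\Phi(\bar b)\le\gamma(g\ge t).$$

By Lemma A.2, $\|(t-g)_+\|_{L^2(\gamma)}\le H(\bar b+1)$.

Let $W=\min\{w(Y),e^{t/\lambda}\}$. Since $\mathbb EW\ge\bar\Phi(\bar b)e^{t/\lambda}$, we have $\mathbb E[W^2]\le(\mathbb EW)^2/\bar\Phi(\bar b)$. Let $Q$ be the average of the $m$ truncated weights, divided by $\mathbb EW$. Then $\mathbb EQ=1$ and $\operatorname{Var}Q\le\zeta^2$.

On $\{Q\ge1/2\}$, we have $\log Q\ge-2|Q-1|$. The event $\{Q<1/2\}$ has probability at most $4\zeta^2$. On that event, Jensen's inequality and $\mathbb EW\le e^{t/\lambda}$ give

$$\lambda\log Q\ge-\frac1m\sum_j(t-g(Y_j))_+.$$

Applying the Cauchy–Schwarz inequality on both events yields

$$\mathbb E[\lambda\log\bar w\mid i]\ge\lambda\log\mathbb EW-2\zeta\lambda-2\zeta H(\bar b+1).\tag{7}$$

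*Step 2: Reduction to one dimension.* Let $E'=\{g>t\}$. Then

$$\mathbb EW\ge\mathbb E\big[e^{f_\theta(X)/\lambda}\mathbf 1_{Y\notin E'}\big].$$

For each real $v$, the set $\{q_i>v\}$ is an upper half-line, possibly empty or all of $\mathbb R$. It has the same Gaussian measure as $\{f_\theta>v\}$. Since $\gamma(E')\le\bar\Phi(\bar b)$, (F4) implies

$$\mathbb P(f_\theta(X)>v,\ Y\notin E')\ge\mathbb P(q_i(X_1)>v,\ Y_1\le\bar b).$$

Integrate against $\lambda^{-1}e^{v/\lambda}\,\mathrm dv$ to get

$$\mathbb EW\ge\mathbb E\big[e^{q_i(X_1)/\lambda}\mathbf 1_{Y_1\le\bar b}\big].$$

By Lemma A.2, $q_i$ has modulus $\omega$. Lemma B.1, applied with $L_+$, and inequality (7) now prove (6).

*Step 3: Comparison with feasible distributions.* Let $(\mu_i)$ be feasible. Let $\ell_i$ be the density of the law of $f_\theta$ under $\mu_i$ with respect to its law under $\gamma_i$. Define $\nu_i(\mathrm ds)=\ell_i(q_i(s))\gamma(\mathrm ds)$. Then

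$$\mathbb E_{\nu_i}[q_i]=\mathbb E_{\mu_i}[f_\theta],\qquad\mathcal D_{\rm KL}(\nu_i\|\gamma)\le\mathcal D_{\rm KL}(\mu_i\|\gamma_i),$$

where the inequality is data processing. By convexity of KL-divergence, $\frac1n\sum_i\nu_i$ is admitted in the definition of $\mathcal R(b)$.

Apply (F1) with $\nu_i$ to the right side of (6), and average over $i$. This gives

$$\mathbb E[\lambda\log\bar w]\ge\frac1n\sum_i\mathbb E_{\mu_i}[f_\theta]-(1+\zeta)\mathcal R(b)-\lambda\bar\rho-e_0.$$

The left side equals $\bar f+A_\lambda-\lambda D_\lambda$. Take the supremum over feasible families.

Finally, choose $\alpha^2=\mathcal O(\log\mathrm{poly})$ and then $\zeta=1/\mathrm{poly}$ so that $e_0+\zeta M_0(1+r)\le\xi$. Lemma A.1 then gives the stated inequality. By (F5),

$$m\le C\zeta^{-2}(1+\bar b)e^{b^2/2+7\alpha^2/2}=e^{b^2/2}\,\mathrm{poly}.\qquad∎$$

**Proof of Theorem 3.3.** It suffices to obtain errors $\mathcal O(\xi)$ and then rescale $\xi$. Use the parameters of Theorem 3.2 and $h=\xi/\bar\rho$. The size of $\Lambda$, its finite elements and their reciprocals are all at most $\mathrm{poly}$.

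*Step 1: Implementing Algorithm 1.* Each local potential has the form

$$U(z)=\frac{\|z-y\|^2}{2\sigma^2}-\frac{f_\theta(z)}{\lambda}.$$

Since $\sigma^2\le\lambda/L_+$, it is $\sigma^{-2}\zeta/(1+\zeta)$-strongly convex, and its gradient is $\sigma^{-2}(1+H/L)$-Lipschitz. Also $\|\nabla U(y)\|\le H/\lambda$.

Use (F6) to estimate every $\log w_j$ within $\delta$, each with failure probability $\delta/m$. Use it again to perform Step 5 within total variation $\delta$. Accurate weights change the law of $J$ by $\mathcal O(\delta)$ in total variation.

An implemented run can therefore be coupled with an exact run so that, except with probability $\mathcal O(\delta)$, they return the same point and gain, and their costs differ by at most $\delta$. For $\delta=1/\mathrm{poly}$, a run uses $m\cdot\mathrm{poly}$ queries.

*Step 2: Estimating gain and cost.* Both outputs are unchanged if we translate so that $x^{(i)}=0$ and $f_\theta(0)=0$. Jensen's inequality and Gaussian concentration give

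$$|\lambda\log w_j|\le H\|y_j\|+H\sqrt d+H^2/(2\lambda).$$

Integration by parts under the density in Step 5 gives

$$\mathbb E\|z-y_J\|^2=\sigma^2\Big(d+\frac{\mathbb E\langle z-y_J,\nabla_zf_\theta(z)\rangle}{\lambda}\Big),$$

and hence $\mathbb E\|z-y_J\|^2\le2d+H^2/\lambda^2$. Moreover, $\mathbb E\max_j\|y_j\|^2\le C(d+\log m)$. The gain and cost of an exact run thus have polynomial second moments.

Let $\widehat A_\lambda$ be the sample mean of the gains. For finite $\lambda$, let $\widehat D_\lambda$ be the sample mean of the costs plus $\xi/(2\bar\lambda)$. Choose a polynomial number of runs by Chebyshev's inequality, and then choose $\delta$ small enough for all the couplings. With probability at least $1-\xi/(1+H^2)$, all $\lambda\in\Lambda$ satisfy

$$|\widehat A_\lambda-A_\lambda|\le\xi,\qquad D_\lambda\le\widehat D_\lambda\le D_\lambda+\xi/\bar\lambda.\tag{8}$$

We also require $\delta\le\xi/(1+H^2)$.

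*Step 3: The linear program.* The program is feasible because $\widehat D_\infty=0$. By duality, its value is

$$\min_{s\ge0}\Big\{s\bar\rho+\max_{\lambda\in\Lambda}(\widehat A_\lambda-s\widehat D_\lambda)\Big\}.$$

Assume (8). If $s\le\bar\lambda$, choose $\lambda\in\Lambda\cap[s,s+h]$. Since $D_\lambda\ge0$, the expression in braces is at least

$$A_\lambda-\lambda(D_\lambda-\bar\rho)-3\xi\ge V(\theta)-\bar f-\mathcal R(b)-4\xi,$$

by Theorem 3.2. If $s>\bar\lambda$, choose $\lambda=\infty$. Here $s\bar\rho\ge Hr$, and (F2) gives $V(\theta)\le\bar f+A_\infty+Hr$. The same lower bound follows.

Let $p$ solve the program, and put $\mu_i=\sum_\lambda p_\lambda\mu_i^\lambda$. This family is feasible by (8), Lemma 3.1 and convexity. Its average $\mu$ satisfies

$$\mathbb E_\mu[f_\theta]\ge V(\theta)-\mathcal R(b)-5\xi.\tag{9}$$

Together with Step 1, this proves the claim about the sampler.

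*Step 4: The outer loop.* Put $\kappa'=\kappa+\xi/H^2$ and

$$\Psi(\theta)=\min_{\theta'\in\Theta}\{V(\theta')+\kappa'\|\theta'-\theta\|^2\}.$$

Then $\mathrm{Gap}\le V-\Psi+\xi$. Let $\theta_k'$ attain $\Psi(\theta_k)$, and write $g_k=\nabla_\theta f_{\theta_k}(z_k)$. Nonexpansiveness of the projection gives

$$\Psi(\theta_{k+1})\le\Psi(\theta_k)+2\kappa'\eta\langle g_k,\theta_k'-\theta_k\rangle+\kappa'\eta^2H^2.$$

When (8) holds, weak convexity, feasibility of $\mu$ and (9) imply

$$\langle\mathbb E_\mu\nabla_\theta f_{\theta_k},\theta_k'-\theta_k\rangle\le V(\theta_k')-\mathbb E_\mu[f_{\theta_k}]+\frac\kappa2\|\theta_k'-\theta_k\|^2\le\Psi(\theta_k)-V(\theta_k)+\mathcal R(b)+5\xi.$$

The inner product with $g_k$ is always at most $H^2$ in absolute value. The failure of (8) and the sampling error therefore add only $\mathcal O(\xi)$ to its conditional expectation.

The oscillation of $\Psi$ on $\Theta$ is at most $H^2$. Summing over $k$ gives

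$$\frac1T\sum_{k<T}\mathbb E[V(\theta_k)-\Psi(\theta_k)]\le\mathcal R(b)+\mathcal O(\xi)+\frac{H^2}{2\kappa'\eta T}+\frac{\eta H^2}{2}.$$

Take $\eta=\xi/H^2$ and $T=\lceil H^2/(\kappa'\eta\xi)\rceil$. Algorithm 1 is called polynomially many times, which completes the proof. ∎

## Appendix C. Proofs of Technical Results in Section 4

**Proof of Theorem 4.1.** Take $x^{(1)}=0$.

*Step 1: Smoothing the profile.* Fix a smooth probability density $k$ supported in $[0,1]$. For a small $\zeta>0$, let

$$\widetilde\phi(t)=\int\phi(t-\zeta s)k(s)\,\mathrm ds,\qquad\psi=\frac{\widetilde\phi}{1+\zeta\widetilde\phi}.$$

The map $y\mapsto y/(1+\zeta y)$ is increasing, concave and 1-Lipschitz on $[0,\infty)$. By Lemma A.1, $\psi$ is smooth, vanishes on $(-\infty,0]$, and has modulus $\omega$. It also satisfies

$$0\le\psi\le1/\zeta,\qquad0\le\psi'\le M_0,\qquad-CM_0/\zeta-2\zeta M_0^2\le\psi''\le L,$$

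$$\psi\ge\phi-\zeta M_0-\zeta\phi^2.\tag{10}$$

If $\omega$ is linear, then $\phi$ is convex, and so $\psi''\ge-2\zeta M_0^2$.

*Step 2: Hiding a direction.* Put $\beta=b/\sqrt d$. For a unit vector $u$, define

$$h_u(z)=\langle u,z\rangle-\beta\sqrt{1+\|z\|^2},\qquad g_u(z)=(1+\beta)^{-2}\psi(h_u(z)).$$

We have $\|\nabla h_u\|\le1+\beta$ and $-\beta I\preceq\nabla^2h_u\preceq0$. Concavity gives $\omega((1+\beta)t)\le(1+\beta)\omega(t)$, so $g_u$ has modulus $\omega$. Moreover,

$$\nabla^2g_u=(1+\beta)^{-2}\big(\psi''\nabla h_u\nabla h_u^\top+\psi'\nabla^2h_u\big)\preceq LI.$$

For linear $\omega$, we also have $\nabla^2g_u\succeq-(2\zeta M_0^2+\beta M_0)I$. This is at least $-LI$ when $\zeta$ and $\beta$ are small.

*Step 3: The risk of $g_u$.* By rotation invariance, the worst-case risk $V_*$ of $g_u$ does not depend on $u$.

Let $\nu$ be admitted in Definition 2.3. Take $z=Su+z_\perp$, where $S\sim\nu$ and $z_\perp$ is an independent standard Gaussian vector in $u^\perp$. This law is feasible. By (F2) and the variance of a chi-squared variable,

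$$\mathbb E\big|\sqrt{1+\|z\|^2}-\sqrt d\big|\le\mathbb E|S|+\frac{\mathbb E\big|1+\|z_\perp\|^2-d\big|}{\sqrt d}\le3+r.$$

Use (10) and the Lipschitz bound on $\psi$, and take the supremum over $\nu$. This gives

$$(1+\beta)^2V_*\ge\mathcal R(b)-\zeta M_0-\zeta M_0^2(1+r)^2-\beta M_0(3+r).$$

We can therefore choose $1/\zeta,d\le\mathrm{poly}$ so that $V_*\ge\mathcal R(b)-\xi/3$. Also $0\le V_*\le1/\zeta$.

*Step 4: Hiding the safe decision.* Let $d_\theta=\lceil3/(\zeta\xi)\rceil$ and $\varsigma^2=\xi/(6+6\kappa)$. Set

$$\Theta=\Big\{\theta\ge0:\ \sum_j\theta_j=\varsigma\Big\},\qquad f_\theta^{u,j}(z)=(1-\theta_j/\varsigma)\,g_u(z).$$

These losses satisfy Assumption 2.2 with $H\le\mathrm{poly}$. The $j$-th vertex of $\Theta$ has zero risk, so

$$\mathrm{Gap}(\theta)\ge(1-\theta_j/\varsigma)V_*-\xi/3.$$

Draw $u$ and $j$ independently and uniformly. First run the algorithm on the zero loss. Its queries and output are independent of $(u,j)$, so its output satisfies $\mathbb E[\theta_j/\varsigma]=1/d_\theta$. By (F5), each query has $h_u(z)\ge0$ with probability at most $e^{-b^2/2}$.

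If no query has this property, then $f^{u,j}$ vanishes near every query. With the same random bits, the run on $f^{u,j}$ is then identical to the run on zero. Hence, on $f^{u,j}$,

$$\mathbb E[\widehat\theta_j/\varsigma]\le1/d_\theta+Ne^{-b^2/2}.$$

The theorem is trivial if $Ne^{-b^2/2}\ge1$. Otherwise, these bounds and $V_*/d_\theta\le\xi/3$ prove it on average over $(u,j)$, and therefore for some $(u,j)$. ∎

**Proof of Theorem 4.2.** Put $\lambda=\varrho/\bar\rho$. The maximum in (3) is attained because $\phi$ is Lipschitz. Let $s_\varrho=t_\varrho+b_\varrho$. Then

$$\lambda s_\varrho^2/2=\phi(t_\varrho)\le M_0s_\varrho,\qquad\text{so}\qquad s_\varrho\le2M_0/\lambda.\tag{11}$$

*Part (I).* Let $\zeta\in(0,1/2]$. Write $\lambda',b',t',s'$ for the corresponding quantities at accuracy $(1-\zeta)\varrho$. Evaluating (3) at $t'$ gives

$$b_\varrho\ge\sqrt{1-\zeta}\,s'-t'\ge b'-\zeta s'.$$

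Therefore $b'^2-b_\varrho^2\le2\zeta s'^2$. By (11), this is at most one for some $\zeta=1/\mathrm{poly}$.

For $\alpha\ge1$, put $b=\sqrt{b'^2+\alpha^2}$ and $\Delta=b-b'\ge1/(2b)$. The definition of $b'$ gives $\phi(s-b)\le\lambda'(s-\Delta)^2/2$ for $s\ge b$. Thus

$$\mathbb E_\gamma\big[e^{\phi(S-b)/\lambda'}\big]\le1+\frac1{\sqrt{2\pi}}\int_b^\infty e^{-s\Delta+\Delta^2/2}\,\mathrm ds=1+\frac{e^{-\alpha^2/2}}{\sqrt{2\pi}\,\Delta}\le1+be^{-\alpha^2/2}.$$

By (F1),

$$\mathcal R(b)\le(1-\zeta)\varrho+\lambda'be^{-\alpha^2/2}.$$

For a suitable $\alpha^2=\mathcal O(\log\mathrm{poly})$, the right side is at most $(1-\zeta/2)\varrho$. Apply Theorem 3.3 with $\xi=\min\{1,\zeta\varrho\}/2$. Since $b^2\le b_\varrho^2+1+\alpha^2$, the query bound follows.

*Part (II).* Put $\alpha^2=2+2\log(3+3s_\varrho)$. If $b_\varrho\le\alpha$, then $e^{b_\varrho^2/2}\le\mathrm{poly}$, and there is nothing to prove.

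Otherwise, let $b=\sqrt{b_\varrho^2-\alpha^2}$. Then $(t_\varrho+b)^2\le s_\varrho^2-\alpha^2$, so (F5) gives

$$\log\frac1{\bar\Phi(t_\varrho+b)}\le\frac{s_\varrho^2}{2}-1.$$

Set

$$p=\min\Big\{1,\frac{\bar\rho}{s_\varrho^2/2-1}\Big\},\qquad\nu=(1-p)\gamma+p\,\gamma(\,\cdot\mid S\ge t_\varrho+b).$$

By convexity, $\mathcal D_{\rm KL}(\nu\|\gamma)\le\bar\rho$. Let $\zeta=2/s_\varrho^2\le1$. Using (11) when $p<1$, and $\phi(t_\varrho)\ge2\varrho$ when $p=1$, we get

$$\mathcal R(b)\ge p\,\phi(t_\varrho)\ge(1+\zeta)\varrho.$$

Apply Theorem 4.1 with $\xi=\min\{1,\zeta\varrho\}/4$. If $N\le\frac\zeta4e^{b^2/2}$, then on some loss

$$\mathbb E[\mathrm{Gap}(\widehat\theta)]\ge(1-\zeta/4)(1+\zeta)\varrho-\zeta\varrho/4>\varrho.$$

By (11), $\frac\zeta4e^{b^2/2}\ge e^{b_\varrho^2/2}/\mathrm{poly}$. ∎

## Appendix D. Proofs of Technical Results in Section 5

**Proof of Corollary 5.1.** Put $\lambda=\varrho/\bar\rho$. Since $\phi(t)\le Lt^2/2$, we have $b_\varrho=0$ when $\lambda\ge L$.

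Suppose $\lambda<L$. The objective in (3) then increases on the initial interval where $\phi(t)=Lt^2/2$.

For $\omega(t)=Mt$, this interval is $[0,M/L]$. Beyond it, $\phi(t)=Mt-M^2/(2L)$. In the variable $y=\phi(t)$, the objective is

$$\sqrt{2y/\lambda}-\frac yM-\frac M{2L}.$$

It is maximized at $y=M^2/(2\lambda)$, which gives $b_\varrho=\frac M2(\frac1\lambda-\frac1L)$. The condition $y\ge2\varrho$ is equivalent to $\varrho\le M\sqrt{\bar\rho}/2$.

For $\omega(t)=B\mathbf 1_{t>0}$, we have $\phi(t)=\min\{B,Lt^2/2\}$ for $t\ge0$. Hence $t_\varrho=\sqrt{2B/L}$, $\phi(t_\varrho)=B$, and $b_\varrho=\sqrt{2B/\lambda}-\sqrt{2B/L}$.

Both formulas now follow from Theorem 4.2. The statement about $L$-Lipschitz gradients follows from the last sentence of Theorem 4.1. ∎

**Proof of Proposition 5.2.** Put $a=M/\lambda$ and $v=1-\lambda/L$, so that $d=\lfloor va^2/5000\rfloor$. Let $R=a/8$, and write $\mathbb B_t$ for the centered ball of radius $t$. For $u\in\mathbb B_{a/4}$, define

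$$h_*(z)=\frac{\|z\|^2}{2}-\frac{(\|z\|-a/2)_+^2}{2},\qquad h_u(z)=h_*(z)+\frac{vR^2}{8}\Big(1-\frac{\|z-u\|^2}{R^2}\Big)_+^2.$$

The gradient of $h_*$ is the projection onto $\mathbb B_{a/2}$. The added bump has gradient norm at most $vR/2$, and its gradient is $v$-Lipschitz. Since $1+v\le L/\lambda$, both $\lambda h_*$ and $\lambda h_u$ belong to the stated class.

Let $X\ge0$ satisfy $\mathbb P(X>t)=e^{-t^2/2}$. Then $\mathbb E[e^{X^2/4}]=2$, and

$$\int e^{h_*(z)-\|z\|^2/2}\,\mathrm dz=\mathbb E[\mathrm{vol}(\mathbb B_{a/2+X})]\le\mathrm{vol}(\mathbb B_{a/2})\,\mathbb E[e^{2dX/a}]\le2e^{4d^2/a^2}\mathrm{vol}(\mathbb B_{a/2}).$$

On $u+\mathbb B_{a/16}$, we have $h_u(z)-\|z\|^2/2\ge va^2/1000\ge5d$. The two log-partition functions therefore differ by at least

$$5d-d\log8-4d^2/a^2-\log2\ge2.$$

An estimate of the stated accuracy must thus distinguish $\lambda h_*$ from $\lambda h_u$.

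Draw $u$ uniformly from $\mathbb B_{a/4}$. Any fixed query lies in $u+\mathbb B_R$ with probability at most $2^{-d}$. With the same random bits, the runs on $\lambda h_*$ and $\lambda h_u$ differ with probability at most $N2^{-d}$. Success probability $2/3$ on both requires $N2^{-d}\ge1/3$. ∎
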